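# The Search Space of Branch-and-Bound for Hitting Set on Geometric Inhomogeneous Random Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bläsius, Friedrich, Stangl, and Weyand built a fast branch-and-bound solver for hitting set and tested it on geometric inhomogeneous random instances. We show how far it can be improved on such instances. We consider dimension $d\ge2$, about $n$ vertices and $n$ edges, homogeneous edge sizes $\Theta(k)$, and vertex degrees with power-law exponent $\beta>2$. All results hold with probability tending to one as $N=n/k^{(\beta-1)/(\beta-2)}\to\infty$.

At temperature zero, the solver visits $2^{\Theta(N)}$ nodes. With its reduction rules, every branching strategy needs $2^{\Omega(N)}$ nodes, even given the LP bound and the optimum. This lower bound extends to temperatures in $(0,1)$ once $k$ exceeds a constant. If moreover $N\le n^c$ for an explicit $c>0$, it survives component splitting and caching. In contrast, splitting makes the search space subexponential in $N$ at temperature zero.

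## 1 Introduction

Hitting set is NP-hard, yet many instances from applications can be solved exactly. Weihe [17] observed that two domination rules almost solve instances from rail networks. Bläsius, Friedrich, Stangl, and Weyand [7] combined these rules with several lower bounds and a costly discard rule. The resulting algorithm, which we call *the solver*, beats a commercial ILP solver on most of their instances. They ask which structure makes practical instances easy and whether it permits even faster algorithms.

Their testbed for this question is a bipartite version of geometric inhomogeneous random graphs (GIRGs) [8], proposed for hitting set in dimension one in [5]. The model has power-law degrees, and a temperature $T$ controls its locality. In the experiments of [7] with heterogeneous vertex degrees, larger edges shrink the search space and higher temperatures enlarge it. Both studies of the model are empirical; see Wunderlich [18] for a theoretical study of the domination rules. Results on related problems give reason for optimism. Vertex cover can be solved in polynomial time on hyperbolic random graphs [4], and geometry gives random SAT formulas short refutations [6].

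Concerning lower bounds, Chvátal [10] showed that recursive algorithms for independent set need exponential time on random graphs. LP-based branching on variables is exponential on disjoint triangles [2] and on more general products [9]; see [11] for general disjunctions. Closest to our approach is the work of Frieze and Pegden on random Euclidean TSP. They use frequent local configurations to separate relaxations from the optimum and obtain lower bounds for branch-and-bound [12]. They also derive average-case limitations from $\mathrm P\ne\mathrm{NP}$ [13]. We borrow both ideas. In our setting, however, the domination rules rewrite the instance during the search. Moreover, for growing $k$, the useful configurations involve only a vanishing fraction of the vertices and overlap with many others. We know of no earlier lower bound on the search space for this model.

In this paper, we consider dimension $d\ge2$, about $n$ vertices and $n$ edges, homogeneous edges of expected size $\Theta(k)$, and power-law exponent $\beta>2$. The relevant quantity is

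$$N=n/k^{\gamma},\qquad\text{where }\gamma=\frac{\beta-1}{\beta-2}.$$

We prove the following, each with probability tending to one as $N\to\infty$.

- At $T=0$, the solver visits $2^{O(N)}$ nodes (Theorem 3.1). With its reduction rules and the LP bound, every branching strategy needs $2^{\Omega(N)}$ nodes (Theorem 4.1). The lower bound also holds for $0<T<1$ if $k$ exceeds a constant.
- At $T=0$, the lower bound persists for every polynomial-time bound that is isomorphism-invariant and subadditive on disjoint unions, unless $\mathrm P=\mathrm{NP}$. Here the search starts after exhaustive domination (Theorem 5.1).
- At $T=0$, solving components separately allows a search space of $2^{N^{1-1/d}\log^{O(1)}N}$ (Proposition 5.2). For $0<T<1$ and $N\le n^{T/(4\gamma)}$, the bound $2^{\Omega(N)}$ holds even with component splitting and caching (Theorem 5.3).

For the default parameters of [7], namely $d=2$, $\beta=2.8$, and $T=0$, the search space is thus $2^{\Theta(n/k^{9/4})}$. It becomes polynomial when $k$ reaches order $(n/\log n)^{4/9}$.

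Section 2 defines the algorithms and instances. Sections 3 and 4 prove the upper and lower bound, and Section 5 treats stronger solvers.

## 2 Search Trees and Instances

### 2.1 Problem Definition.

A hypergraph $\mathcal F$ is a family of subsets, called edges, of a vertex set $V$. A *hitting set* is a set of vertices that meets every edge. A *fractional hitting set* is a vector $x\in\mathbb R_{\ge0}^V$ with $x(F):=\sum_{v\in F}x_v\ge1$ for every edge $F$. We write $\tau(\mathcal F)$ for the minimum size of a hitting set and $\tau^*(\mathcal F)$ for the minimum of $x(V)$. Both are infinite if there is an empty edge. Without an argument, $\tau$ refers to the input.

### 2.2 Search Trees.

A *state* consists of a set $I$ of picked vertices and a remaining instance $\mathcal F'$. *Picking* $v$ moves $v$ to $I$ and deletes its edges. *Discarding* $v$ deletes $v$ from the vertex set and from all edges. A state is *closed* if
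$$|I|+\lceil\tau^*(\mathcal F')\rceil\ge\tau .$$
We allow the following reductions.

**Edge domination.** Delete an edge that contains another remaining edge.

**Vertex domination.** Delete a vertex $v$ if another remaining vertex $u$ lies in all remaining edges that contain $v$. We do not call this a discard.

**Costly discard.** Pick $v$ if discarding it would give a closed state. This includes the unit edge rule of [7].

The root of a *search tree* starts with the input. Each node applies any sequence of reductions. It then either is a leaf with a closed state, or branches on a vertex, which one child picks and the other discards. A *decision* is a branching or a costly discard. We view the latter as a branching whose discard side is a closed leaf that does not count as a node.

Exhaustive application of the two domination rules yields the *core*, which is unique up to isomorphism [1, Corollary 1.2].

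**Lemma 2.1.** *Every run of the solver is a search tree.*

*Proof.* The solver's upper bound is always at least $\tau$. It thus suffices to show that its lower bounds on an instance $\mathcal F$ are at most $t=\lceil\tau^*(\mathcal F)\rceil$. By [7, Section 2.3], each of them is dominated by the efficiency bound or by the sum-over-packing bound. The efficiency bound is the rounded-up value of the feasible dual solution $y_F=\min_{v\in F}1/\deg(v)$.

For the sum-over-packing bound, let $P$ be a set of disjoint edges and let $\deg'$ denote degrees in $\mathcal F\setminus P$. The bound is the minimum size of a set $X$ that contains a designated highest-degree vertex of each edge in $P$ and satisfies $\sum_{v\in X}\deg'(v)\ge|\mathcal F\setminus P|$. An optimal fractional hitting set satisfies $\sum_v\deg'(v)x_v\ge|\mathcal F\setminus P|$ and lies in
$$\{x\in[0,1]^V: x(V)\le t,\ x(F)\ge1\text{ for all }F\in P\}.$$
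This polytope is integral, as its constraint sets are laminar. Hence some set of at most $t$ vertices hits $P$ and has the required degree sum. Exchanging vertices for the designated ones does not decrease this sum. ∎

To track vertex domination, we give every vertex $v$ a *bag*, initially $\{v\}$. When $v$ is deleted in favor of $u$, its bag is merged into that of $u$. The bags of the remaining, picked, and discarded vertices always partition $V$.

**Lemma 2.2.** *The following holds in every state.*

1. *If a remaining edge $F$ originally contained $w$, then $w$ lies in a discarded bag or in the bag of a remaining vertex of $F$.*
2. *Let $x$ be a fractional hitting set of the input with $x(S)\ge1$ for all picked bags $S$ and $x(S)=0$ for all discarded bags $S$. If $x(V)\le\tau-1$, then the state is not closed.*

*Proof.* The first claim holds initially, and discards and edge deletions preserve it. If $v$ is deleted in favor of $u$, then all remaining edges of $v$ contain $u$. If $v$ is picked, all edges that rely on its bag disappear.

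For the second claim, give each remaining vertex the $x$-value of its bag. By the first claim, this is a fractional hitting set of the remaining instance. Its value is at most $x(V)-|I|$. ∎

### 2.3 Random Instances.

We use the Poisson version of the model in [7, Appendix A.2] with heterogeneous vertices and homogeneous edges. Fix $d\ge2$, $\beta>2$, and $T\in[0,1)$, and let $k=k(n)\ge1$. Vertices and edges are independent Poisson point processes of intensity $n$ on the $d$-dimensional unit torus with the maximum norm. Each vertex has an independent weight with $\Pr[w_v\ge t]=t^{1-\beta}$ for $t\ge1$. A vertex at $z_v$ belongs to an edge at $z$ independently with probability
$$\min\Big\{1,\Big(\frac{k\,w_v}{n\,(2\|z-z_v\|)^d}\Big)^{1/T}\Big\}.$$
For $T=0$, it belongs to the edge exactly if the fraction is at least one. Empty edges are dropped, but we still count them when discussing positions. The expected edge size is $\Theta(k)$.

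We always assume $N\to\infty$, and *a.a.s.* means with probability tending to one. Hidden constants never depend on $n$ or $k$.

From now on, we scale the torus to volume $N$ and set
$$\rho=n/N=k^\gamma,\qquad \alpha=d(\beta-1)>d,\qquad s_{\min}=\rho^{-1/\alpha}\le1 .$$
We identify a vertex $v$ with the closed axis-parallel *cube* with center $z_v$ and side $s_v=(kw_v/\rho)^{1/d}\ge s_{\min}$. It belongs to an edge at $z$ with probability
$$p_v(z)=\min\{1,(s_v/(2\|z-z_v\|))^{d/T}\}.$$
So $v$ belongs to all edges in its cube, and at $T=0$ to no others. Edges have intensity $\rho$. For $s\ge s_{\min}$, cubes of side at least $s$ have intensity $s^{-\alpha}$. This does not depend on $k$, which is the reason for the choice of $N$.

We partition the torus into a grid of $M=\Theta(N)$ cubical *cells* of side $\ell\in[\ell_0,2\ell_0]$, where the constant $\ell_0\ge1$ is chosen later. The number of cubes of side at least $s$ that meet a given cell is Poisson with mean at most
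$$\int_s^\infty(\ell+t)^d\,\alpha t^{-\alpha-1}\,dt=O(s^{-\alpha}+s^{d-\alpha}).\tag{1}$$

**Lemma 2.3.** *Consider a property of cells that depends only on the cubes meeting the cell and on the edge positions in it. A.a.s., the number of cells with this property is within $o(M)$ of its expectation.*

*Proof.* Take two cells at distance $t\ge1$. Ignoring the cubes that meet both makes their indicators independent. By (1), such a cube exists with probability $O(t^{d-\alpha})$, so the covariance is $O(t^{d-\alpha})$. Each cell has only boundedly many cells within any fixed distance. The variance is therefore $o(M^2)$, and Chebyshev's inequality applies. ∎

## 3 The Upper Bound

In this section we show that, at $T=0$, vertex domination leaves only constantly many cubes per cell on average.

**Theorem 3.1.** *For $T=0$, the solver a.a.s. visits $2^{O(N)}$ nodes. For $0<T<1$ and $k\ge2$, it a.a.s. visits $2^{O(N\log^2k)}$ nodes.*

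### 3.1 The Load of a Cell.

Divide a cell $Q$ into $j^d$ equal subcells. Call $Q$ *$j$-fine* if each subcell contains the center of a cube of side at least $4\ell/j$. Let $j_Q$ be the least $j\le j_{\max}:=\lfloor4\ell/s_{\min}\rfloor$ for which $Q$ is $j$-fine, or $\infty$ if there is none. A union bound over the subcells gives
$$\Pr[j_Q>j]\le j^d\exp(-\Omega(j^{\alpha-d}))\qquad\text{for }1\le j\le j_{\max}.\tag{2}$$

If $j_Q<\infty$, choose one such cube per subcell and call these the *guards* of $Q$. The guards cover $Q$. By the triangle inequality, every cube of side at most $\ell/j_Q$ that meets $Q$ is properly contained in a guard.

For $j_Q<\infty$, the *load* $Y_Q$ is the number of cubes with center in $Q$ and side greater than $\ell/j_Q$. For $j_Q=\infty$, it is the number of vertices and edges positioned in $Q$. Call a cube *maximal* if no other cube properly contains it. Then at most $Y_Q$ maximal cubes have their center in $Q$. Moreover, at most $Y_Q$ vertices suffice to hit the nonempty edges in $Q$: take the guards if they exist, and one vertex per edge otherwise.

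**Lemma 3.2.** *There is a constant $C$ such that a.a.s., for all $\delta\in(0,1]$, every set of at most $\delta M$ cells has total load at most $C\sqrt\delta\,M$.*

*Proof.* On the event $j_Q=j$, the load equals a Poisson variable of mean $O(j^\alpha)$. On the event $j_Q=\infty$, it equals one of mean $2\rho\ell^d=O(j_{\max}^\alpha)$. The Cauchy–Schwarz inequality and (2) give
$$\mathbb E[Y_Q^4]\le\sum_{j=1}^{j_{\max}+1}O(j^{4\alpha})\Pr[j_Q>j-1]^{1/2}=O(1).$$
The loads are independent, so Chebyshev's inequality gives $\sum_QY_Q^2\le C^2M$ a.a.s. Another application of Cauchy–Schwarz proves the claim. ∎

In particular, there are a.a.s. $O(N)$ maximal cubes, and $\tau=O(N)$.

### 3.2 Search Space.

*Proof of Theorem 3.1.* Let $T=0$. Before its first branching, the solver reduces exhaustively and discards nothing. Let $v$ be a remaining vertex of positive degree at this point, and let $u$ be a maximal cube containing $v$. All remaining edges of $v$ originally contained $u$. By Lemma 2.2, they all contain the owner of the bag of $u$. As $v$ is not dominated, this owner is $v$. Thus the bag of every such vertex contains a maximal cube. At most one vertex of degree zero survives, so the tree has depth $O(N)$.

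Now let $T>0$. A.a.s., there are at most $2n$ vertices and at most $2n$ edges. Each step of the solver's greedy heuristic hits at least a $1/\tau$ fraction of the remaining edges. Its first upper bound is therefore at most $\tau\lceil\ln\rho\rceil+2N=O(N\log k)$. Distinct leaves have distinct sets of vertices picked by branching, each of at most this size. There are $2^{O(N\log^2k)}$ such sets. ∎

## 4 The Lower Bound

**Theorem 4.1.** *There is a constant $k_0=k_0(d,\beta,T)$, with $k_0=1$ for $T=0$, such that for $k\ge k_0$ a.a.s. every search tree has $2^{\Omega(N)}$ nodes.*

We first describe a structure that forces large search trees, however the domination rules are applied. We then find it in the random instance.

### 4.1 Frames.

Fix an odd number $q=2h+1\ge3$. A *frame* consists of a set $H_0\subseteq V$ and $g$ disjoint *cycles*, which are cyclically ordered sets of $q$ vertices. We require that every edge meets $H_0$ or contains two consecutive vertices of a cycle. The cycles may meet $H_0$.

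A *cover* of a cycle is one of its $q$ vertex covers of size $h+1$. The set $H_0$ together with a cover of each cycle is a hitting set. We call $\Lambda=|H_0|+(h+1)g$ the *cost* of the frame. Replacing a cover by the value $1/2$ on the whole cycle gives a fractional hitting set and saves $1/2$.

**Lemma 4.2.** *If the input has a frame with $g$ cycles and cost $\Lambda\le\tau+g/8$, then every search tree has $2^{\Omega(g)}$ nodes.*

*Proof.* Assume $g\ge8$. Let $H$ consist of $H_0$ and an independent, uniformly random cover of each cycle. Walk down the tree, taking the pick side of a decision exactly if the bag of its vertex meets $H$. The walk ends in a closed leaf, possibly that of a costly discard. We show that every leaf is reached with probability $2^{-\Omega(g)}$.

Call a bag *open* if it meets $H$ with probability strictly between zero and one. An open bag avoids $H_0$ and contains a cycle vertex. A bag that always meets $H$ either meets $H_0$ or meets all covers of some cycle. In the latter case it contains two vertices of that cycle, because no vertex lies in all covers.

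Fix a leaf and an outcome of $H$ that reaches it. Let $a$ be the number of open picked bags at this leaf, and let $b$ be the number of cycles that meet discarded bags. Mark these $b$ cycles. For each open picked bag, also mark one cycle whose chosen cover meets it. Let $x$ be the sum of the indicator vector of $H_0$, the indicator vectors of the chosen covers of marked cycles, and the value $1/2$ on all unmarked cycles.

Then $x$ is a fractional hitting set. It vanishes on discarded bags and, by the previous observations, gives at least one to each picked bag. Since the leaf is closed, Lemma 2.2 yields
$$\Lambda-\tfrac12(g-a-b)\ge x(V)>\tau-1\ge\Lambda-g/8-1 .$$
Hence $a+b>3g/4-2\ge g/2$.

If $b\ge g/4$, reaching the leaf requires avoiding a fixed vertex in each of $b$ cycles. This has probability at most $2^{-g/4}$.

Otherwise $a\ge g/4$. Bags are disjoint, so at least $g/8$ open picked bags contain at most $8q$ cycle vertices each. Each of them shares a cycle with fewer than $8q^2$ other bags. We can thus select at least $g/(64q^2)$ of them such that no two meet the same cycle. The set $H$ misses these bags independently, each with probability at least $q^{-8q}$. To reach the leaf it must meet all of them, which has probability $2^{-\Omega(g)}$.

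So $2^{\Omega(g)}$ leaves are reached with positive probability. Both sides of a decision can be reached only if its bag is open, and every path has at most $qg$ open bags. Each node therefore accounts for at most $qg+1$ of these leaves. ∎

### 4.2 Templates.

A *corner graph* is the intersection graph of axis-parallel squares with rational coordinates, any two of which are disjoint or share exactly one point. Such a point is a corner of both squares and lies in no third one.

**Lemma 4.3.** *Some odd cycle is a corner graph. Vertex cover is NP-hard on corner graphs of minimum degree at least two.*

*Proof.* A planar graph of maximum degree four can be drawn in polynomial time in a grid of polynomial size, with edges as internally disjoint grid paths [16]. Scale the drawing by four. The used grid points then induce a subdivision of the graph, and each path has an interior point where it runs straight.

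Replace each used point $(i,j)$ by the unit square with center $(i-j,i+j)$. Adjacent points give squares that share a corner, and all other squares are disjoint. At a straight point, we may replace the square by two diagonally opposite quarters, which lengthens the path by one. We can therefore make all path lengths odd.

A triangle yields an odd cycle in this way. Vertex cover is NP-hard on planar graphs of maximum degree three [14], also after eliminating vertices of degree at most one. Subdividing an edge twice raises the optimum by exactly one, which proves the second claim. ∎

A *template* for a graph $G$ is a finite set of axis-parallel cubes in $\mathbb R^d$ with integer corners. It has one *graph cube* for each vertex of $G$, and its other cubes are *walls*. Each wall *owns* a test point, and the two graph cubes of each edge of $G$ jointly own a test point. A *copy* is a family of cubes obtained by moving each facet by at most $1/4$. We require two properties of every copy.

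- **(T1)** The ball of radius $1/2$ around a test point is contained in its owners and disjoint from all other cubes of the copy.
- **(T2)** Every point of a graph cube lies in a wall or in both graph cubes of an edge of $G$.

**Lemma 4.4.** *Every corner graph has a template.*

*Proof.* First let $d=2$. Scale the squares so that all coordinates are multiples of $100$. For each square, say $[0,a]^2$ after translation, we use the following.

- Its graph cube is $[-3,a+3]^2$.
- It has four side walls, obtained by shifting $[1,a-1]^2$ by $7$ in each axis direction. The right one owns $(a+5,a/2)$, and the others are symmetric.
- Each unshared corner is the center of a wall of side $12$. For the corner $(a,a)$, this wall owns $(a+5,a+5)$, and the others are symmetric.
- Each shared corner is the test point of the corresponding edge of $G$.

All cubes lie within distance $6$ of their square. Each test point lies within distance $5$ of a corner or side midpoint, so only the squares containing that corner or midpoint matter. By the coordinates above, a test point lies at depth at least $1$ inside its owners and at distance at least $1$ from all other cubes. This gives (T1).

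For (T2), the side walls cover all points of the graph cube that have a coordinate in $[1.25,a-1.25]$. By symmetry, any other point may be assumed to lie in $[a-1.25,a+3.25]^2$. This set is contained in the corner wall or, if the corner is shared, in the neighboring graph cube.

For $d>2$, extend every square to a cube centered at zero in the new coordinates, and set the new coordinates of the test points to zero. Choose an integer $R$ such that all cubes lie in $[1-R,R-1]^d$. For each unit vector $e_i$ with $i\ge3$ and each sign, add a wall of side $2R$ with center $\pm(R+2)e_i$ and test point $\pm2Re_i$. Property (T1) still holds. The new walls cover all points $z$ of graph cubes with $|z_i|\ge2.25$ for some $i\ge3$. The planar argument applies to the other points. ∎

Fix a template for $G$. Choose $\ell_0$ so that every copy, placed at the center of a cell, lies in the cell's interior. A cell is a *$G$-cell* if the cubes of side greater than $1/4$ that meet it form such a copy, and each test point has an edge within distance $1/4$. We fix one such *test edge* per test point.

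A $G$-cell may contain arbitrarily many smaller cubes. However, (T1) implies the following.

- **(T3)** Every cube containing a test point or the position of its test edge is an owner of that test point or is properly contained in its owners.

**Lemma 4.5.** *There is a constant $c_0>0$, depending on the template, such that a.a.s. at least $2c_0M$ cells are $G$-cells.*

*Proof.* For each template cube, the admissible centers and sides form a set of constant positive intensity measure, and these sets are disjoint. By (1), the cubes of side greater than $1/4$ that meet the cell have total measure $O(1)$. So with probability $\Omega(1)$, there is exactly one cube in each of these sets and no other such cube. As $\rho\ge1$, the test edges independently exist with probability $\Omega(1)$. Now apply Lemma 2.3. ∎

For the rest of this section, $G$ is the odd cycle from Lemma 4.3 and $q$ is its length.

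### 4.3 Temperature Zero.

*Proof of Theorem 4.1 for $T=0$.* Take a minimum hitting set that consists of maximal cubes. It hits all test edges. By (T3), it contains all walls and at least $h+1$ graph cubes of every $G$-cell. Remove the graph cubes of all $G$-cells to obtain $H_0$. By (T2), the set $H_0$ and the cycles of graph cubes form a frame. Its cost is at most $\tau$, so Lemmas 4.2 and 4.5 prove the claim. ∎

### 4.4 Positive Temperature.

For $T>0$, a vertex also hits edges outside its cube, and containment of cubes no longer implies domination. We show that these additional incidences save little compared to covering the torus geometrically. Together with Lemma 4.2, the next lemma completes the proof of Theorem 4.1.

**Lemma 4.6.** *Let $0<T<1$. There are constants $\eta>0$ and $k_0$, and a region $U$ determined by the vertices, such that the following holds a.a.s. for $k\ge k_0$. There is a frame with $g=\Theta(N)$ cycles and cost $\Lambda=O(N)$ for which*

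1. *every vertex set $X$ with $|X|<\Lambda-g/8$ satisfies $u(X):=\int_U\prod_{v\in X}(1-p_v(z))\,dz\ge\eta N$, and*
2. *$\Lambda\le\tau+g/8$.*

*Proof.* **Regular cells.** Choose a constant $\delta\in(0,c_0]$ with $C\sqrt\delta\le c_0/16$. By (2), there is a constant $J$ with $\Pr[j_Q>J]\le\delta/4$, provided $k$ is so large that $j_{\max}\ge J$. Call a cube *large* if its side exceeds $\ell/J$.

The facet hyperplanes of the large cubes meeting a cell $Q$ cut $Q$ into boxes. These cubes form a Poisson process of bounded total measure. Those with a facet within distance $t$ of a given parallel hyperplane have measure $O(t)$. Hence, with probability $1-O(t)$, all boxes have sides at least $t$. We can thus fix a constant $\theta>0$ such that all boxes have volume at least $\theta$ with probability at least $1-\delta/4$.

Call $Q$ *regular* if this holds and $j_Q\le J$. Let $U$ be the union of the regular cells. By Lemma 2.3, a.a.s. at most $\delta M$ cells are irregular. The number $g$ of regular $G$-cells is therefore at least $c_0M$. By Lemma 3.2,
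$$\text{every set of at most }\delta M\text{ cells has total load at most }g/16.\tag{3}$$

**The frame.** The guards of regular cells are large. Let $K$ be a minimum family of large cubes that covers $U$. We have $|K|=O(N)$ by Lemma 3.2, and we may assume that all its cubes are maximal. By (T3), $K$ contains all walls and at least $h+1$ graph cubes of every regular $G$-cell.

Remove the graph cubes of these cells from $K$. Then add vertices that hit the edges in irregular cells, as in Section 3.1. By (3), this adds at most $g/16$ vertices. Call the result $H_0$. By (T2), it forms a frame with the $g$ cycles of graph cubes, and $\Lambda\le|K|+g/16$.

**First claim.** Let $|X|<\Lambda-g/8$, so that $|X|<|K|-g/16$. Form $X'$ by keeping the large cubes of $X$, replacing every other cube that meets $U$ by a large guard containing it, and dropping the rest. Then $X'$ covers every point of $U$ that $X$ covers.

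If $X'$ covered all but at most $\delta M$ regular cells, adding their guards would contradict the minimality of $K$, by (3). So more than $\delta M$ regular cells are not fully covered. Each of them has a box whose interior avoids all cubes of $X'$. The set $Z$ of points in $U$ outside all cubes of $X$ therefore has volume $|Z|\ge\delta\theta M$.

For $v\in X$, the substitution $t=(2\|z-z_v\|/s_v)^d$ gives
$$\int_Z-\ln(1-p_v(z))\,dz\le s_v^d\int_1^\infty-\ln(1-t^{-1/T})\,dt=O(s_v^d),$$
where the integral converges because $T<1$. Moreover,
$$\sum_{v\in X}s_v^d\le|X|+\sum_{v\in V:\,s_v\ge1}s_v^d .$$
The last sum is a.a.s. $O(N)$ by the law of large numbers, since $\alpha>d$. Jensen's inequality now yields $u(X)\ge|Z|\exp(-O(N)/|Z|)\ge\eta N$, with $\eta$ independent of $k$.

**Second claim.** Let $C'$ be a constant with $\Lambda\le C'N$ a.a.s., and condition on the vertices. If $|V|\le2n$, there are $\exp(O(N\log\rho))$ sets $X$ of size at most $C'N$. The number of edges in $U$ that avoid a given $X$ is Poisson with mean $\rho\,u(X)$, and all edges in $U$ are nonempty. The probability that some such $X$ with $u(X)\ge\eta N$ is a hitting set is thus at most
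$$\exp\big(O(N\log\rho)-\eta\rho N\big).$$
This tends to zero if $k_0$ is large enough. The first claim then gives $\tau\ge\Lambda-g/8$. ∎

## 5 Stronger Solvers

There are two natural ways to attack odd cycles: use a bound stronger than the LP, or solve independent parts separately. We consider them in this order. Both lower bounds use adversary arguments in the style of Pudlák and Impagliazzo [15].

### 5.1 Stronger Lower Bounds.

A *subadditive bound* is an isomorphism-invariant function $\lambda$ with $\lambda(\mathcal F)\le\tau(\mathcal F)$ and $\lambda(\mathcal F_1\sqcup\mathcal F_2)\le\lambda(\mathcal F_1)+\lambda(\mathcal F_2)$ for disjoint unions. We set $\lambda=\infty$ on instances with an empty edge. A *$\lambda$-search tree* is defined as in Section 2.2, with $\lambda$ in place of $\tau^*$.

**Theorem 5.1.** *Let $T=0$, and let $\lambda$ be a subadditive bound with $\lambda(G)<\tau(G)$ for some corner graph $G$ of minimum degree at least two. Then a.a.s. every $\lambda$-search tree for the core has $2^{\Omega(N)}$ nodes, with a constant depending on $\lambda$. Unless $\mathrm P=\mathrm{NP}$, this applies to every subadditive bound computable in polynomial time.*

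*Proof.* The last sentence follows from Lemma 4.3. For the main claim, we first show that the core contains many isolated copies of $G$. As the core is unique up to isomorphism, we may choose the order of the reductions.

By Lemmas 4.4 and 4.5, there are $g=\Omega(N)$ $G$-cells. In each of them, delete the vertices of test edges that are not owners. They are dominated by (T3). The test edges are now exactly the singletons of the walls and the edges of $G$. By (T2), every other edge that contains a wall or graph cube contains a test edge, so we delete it. This isolates a copy of $G$. No domination rule changes this copy, because $G$ has minimum degree at least two.

Let $\Delta=\tau(G)-\lambda(G)$, let $r$ be the number of vertices of $G$, and set $L=\lfloor(g\Delta-1)/(r+\Delta)\rfloor=\Omega(N)$. Walk down the tree until $L$ *free steps* have been made. The first decision in each copy of $G$ is a free step, where we may take either side. At every other decision, take a side that preserves $|I|+\tau(\mathcal F')$.

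Domination preserves this quantity, and a free step raises it by at most $r$. At least $g-L$ copies remain untouched. By subadditivity, every state on such a walk satisfies
$$|I|+\lambda(\mathcal F')\le\tau+Lr-(g-L)\Delta\le\tau-1 .$$
None of these states is closed. Hence every free step is a true branching, and the walks end in $2^L$ distinct nodes. ∎

### 5.2 Component Splitting and Caching.

At temperature zero, splitting does help. This follows from a standard geometric separator argument; compare [3].

**Proposition 5.2.** *For $T=0$, a solver that knows the cubes, applies vertex domination, and solves connected components separately a.a.s. needs only $2^{N^{1-1/d}\log^{O(1)}N}$ nodes.*

*Proof.* Delete all non-maximal cubes, and let $j=\lceil(\log N)^{2/(\alpha-d)}\rceil$. A.a.s., all remaining cubes have side greater than $\ell/j$. This follows from (2) if $j\le j_{\max}$, and from the value of $s_{\min}$ otherwise. By (1) and a union bound, every cell a.a.s. meets $\log^{O(1)}N$ remaining cubes.

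Divide a box of at most $t$ cells per side into at most $2^d$ boxes of at most $\lceil t/2\rceil$ cells per side. Branch on the $t^{d-1}\log^{O(1)}N$ cubes that meet their boundaries. Every component then lies within one box. Recursing from $t=O(N^{1/d})$ down to single cells gives the bound. ∎

At any positive temperature, this gain disappears for sufficiently large edges. A *split tree* is a search tree in which a node may also be a leaf if its instance is disconnected, ignoring vertices of degree zero. Thus disconnected instances are solved for free.

To account for caching, we count distinct remaining instances instead of nodes. A run that reuses the result for an identical instance unfolds into a split tree by copying the earlier subtree, and this creates no new instances.

**Theorem 5.3.** *Let $0<T<1$ and $N\le n^{T/(4\gamma)}$. A.a.s., every split tree contains $2^{\Omega(N)}$ distinct remaining instances.*

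*Proof.* Here $k\to\infty$, so we can take the frame constructed in Lemma 4.6. Let $\sigma=n^{-T/(3\alpha)}$, which is at least $s_{\min}$. Call a vertex *heavy* if its side is at least $\sigma$, and *light* otherwise. We first show that the following properties hold a.a.s.

- **(P1)** All vertices of the frame are heavy.
- **(P2)** For any two edges $F,F'$, the set $F\setminus F'$ contains more than $g$ heavy vertices.
- **(P3)** If $|X|<\Lambda-g/8$ and $v,v'\notin X$ are heavy, possibly equal, then some edge contains $v$ and $v'$ and avoids $X$.

For (P1), inequality (2) shows that a.a.s. $j_Q\le1/\sigma$ for all cells. The frame then consists of large cubes and guards, all of which are heavy.

For (P2), condition on the edge positions. Consider the vertices with side in $[\sigma,2\sigma]$ whose centers are within distance $4\sigma$ of $F$ and at distance at least $2\sigma$ from $F'$. Each belongs to $F$ with probability at least $8^{-d/T}$ and to $F'$ with probability at most $1/2$. The number of them in $F\setminus F'$ is therefore Poisson with mean
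$$\Omega(\sigma^{d-\alpha})=\Omega(n^{T/(3\gamma)}).$$
Since $g=O(n^{T/(4\gamma)})$, a Chernoff bound and a union bound over the $O(n^2)$ pairs give (P2).

For (P3), condition on the vertices. Every heavy $v$ satisfies $p_v(z)\ge(\sigma^d/N)^{1/T}\ge n^{-1/3}$ on the whole torus, because $d/\alpha+1/\gamma=1$. If $u(X)\ge\eta N$, the number of suitable edges is thus Poisson with mean at least $\rho n^{-2/3}\eta N=\eta n^{1/3}$. There are only $\exp(O(N\log n))$ choices of $v$, $v'$, and a set $X$ of size at most $C'N$. As $N\le n^{1/4}$, a union bound and Lemma 4.6 give (P3).

**The walks.** Let $L=\lfloor g/8\rfloor$. We walk down the tree until $L$ free steps have been made. We maintain a set $D$ of committed vertices. Initially, $D=H_0$ and all cycles are *intact*. At a decision on $v$, proceed as follows.

- If $v$ is light, take the discard side.
- If $v\in D$, take the pick side.
- Otherwise the step is free, and we may take either side. If we pick $v$, add it to $D$. If we discard $v$ and it lies on an intact cycle, add to $D$ a cover of this cycle that avoids $v$. The cycle is then no longer intact.

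Throughout, we have $I\subseteq D$ and, for large $g$,
$$|D|+1\le|H_0|+(h+1)L+1<\Lambda-g/8.$$
At most $L$ heavy vertices are discarded. No discarded vertex lies in $D$ or on an intact cycle.

**Domination removes only light vertices.** Suppose this holds up to some state. The remaining edges are then exactly those that avoid $I$. By (P2), none of them contains another. For a remaining heavy vertex $v$ and another remaining vertex $u$, property (P3) with $X=I\cup\{u\}$ gives a remaining edge that contains $v$ but not $u$. So the next reduction also deletes neither an edge nor a heavy vertex by domination.

**No walk meets a leaf.** By (P2), every remaining edge contains a remaining heavy vertex. By (P3), any two such vertices share a remaining edge. Hence the instance is connected.

Let $x$ be the indicator vector of $D$ plus the value $1/2$ on all intact cycles. This is a fractional hitting set of the input, supported on heavy vertices. Every picked bag receives at least one. A discarded bag has no heavy vertex except possibly its owner, so it receives zero. Initially $x(V)=\Lambda-g/2$, and each free step adds at most one. Thus
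$$x(V)\le\Lambda-3g/8\le\tau-g/4\le\tau-1 .$$
By Lemma 2.2, the state is not closed. In particular, every free step is a true branching, and there are $2^L$ walks.

**The final instances differ.** Two walks diverge at a heavy vertex $v$, which the first picks and the second discards. By (P3), the final instance of the second walk has an edge $F$ that originally contained $v$. The first walk deleted $F$. By (P2), what remains of $F$ is not contained in any other edge of the input. So this set does not occur in the final instance of the first walk. ∎

The proof also shows that, in this range, the core retains every edge and all $\Theta(Nn^{T/3})$ heavy vertices. At $T=0$ it has only $O(N)$ vertices. This supports the suspicion in [7] that temperature hurts the solver by weakening the domination rules.

## 6 Conclusion

On the random instances considered here, the solver of [7] has a search space of $2^{\Theta(n/k^\gamma)}$ at temperature zero. Better branching, better upper bounds, and LP bounds can change only the constant in the exponent. Unless $\mathrm P=\mathrm{NP}$, the same is true for polynomial-time subadditive bounds applied to the core. Component splitting does improve the order of the exponent, but for $N\le n^{T/(4\gamma)}$ any positive temperature removes this gain. The constants in our lower bounds are very small, so the results describe scaling and do not predict running times at benchmark sizes.

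It remains open whether splitting and caching leave a superpolynomial search space for large constant $k$. It would also be interesting to close the gap of $\log^2k$ in the exponent at positive temperature and to treat heterogeneous edge sizes.

## References

[1] A. Amarilli, M. Monet, and R. De Pretto. Confluence of the node-domination and edge-domination hypergraph rewrite rules. arXiv:2510.09286, 2025.

[2] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization – II. arXiv:2011.05474, 2020.

[3] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, and T. C. van der Zanden. A framework for ETH-tight algorithms and lower bounds in geometric intersection graphs. STOC, 2018.

[4] T. Bläsius, P. Fischbeck, T. Friedrich, and M. Katzmann. Solving vertex cover in polynomial time on hyperbolic random graphs. STACS, 2020.

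[5] T. Bläsius, P. Fischbeck, T. Friedrich, and M. Schirneck. Understanding the effectiveness of data reduction in public transportation networks. arXiv:1905.12477, 2019.

[6] T. Bläsius, T. Friedrich, A. Göbel, J. Levy, and R. Rothenberger. The impact of heterogeneity and geometry on the proof complexity of random satisfiability. arXiv:2004.07319, 2020.

[7] T. Bläsius, T. Friedrich, D. Stangl, and C. Weyand. An efficient branch-and-bound solver for hitting set. ALENEX, 2022. arXiv:2110.11697.

[8] K. Bringmann, R. Keusch, and J. Lengler. Geometric inhomogeneous random graphs. Theoretical Computer Science 760, 2019.

[9] H. Cheng and A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249, 2026.

[10] V. Chvátal. Determining the stability number of a graph. SIAM Journal on Computing 6, 1977.

[11] S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807, 2021.

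[12] A. Frieze and W. Pegden. Separating subadditive Euclidean functionals. STOC, 2016.

[13] A. Frieze and W. Pegden. Scalefree hardness of average-case Euclidean TSP approximation. Preprint, 2016.

[14] M. R. Garey and D. S. Johnson. The rectilinear Steiner tree problem is NP-complete. SIAM Journal on Applied Mathematics 32, 1977.

[15] P. Pudlák and R. Impagliazzo. A lower bound for DLL algorithms for k-SAT. SODA, 2000.

[16] R. Tamassia and I. G. Tollis. Planar grid embedding in linear time. IEEE Transactions on Circuits and Systems 36, 1989.

[17] K. Weihe. Covering trains by stations or the power of data reduction. ALEX, 1998.

[18] M. Wunderlich. Theoretical study of data reduction in real-world hitting set instances. Master's thesis, Karlsruhe Institute of Technology, 2024.
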